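\documentclass[letterpaper, 12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\dcal}{\mathcal{D}}
\newcommand{\ecal}{\mathcal{E}}
\newcommand{\gcal}{\mathcal{G}}
\newcommand{\hcal}{\mathcal{H}}
\newcommand{\lcal}{\mathcal{L}}
\newcommand{\vcal}{\mathcal{V}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\intgr}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\ent}{Ent}
\DeclareMathOperator{\lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\curl}{curl}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Fastest Mixing for Ferromagnets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The fastest mixing single-site chain for a system of $n$ spins is the solution of a semidefinite program of size exponential in $n$. We solve this program asymptotically for the ferromagnetic Ising model on any graph of bounded degree, as long as the susceptibility is bounded: the optimal relaxation time is $(1+o(1))\var(M)/2$, where $M$ is the magnetization. This covers $\intgr^d$ at all temperatures above the critical one. For the continuous-time version of the problem, the formula is exact on every graph and at every temperature, and it extends to all FKG measures on distributive lattices. In two dimensions, it follows that optimizing the transition probabilities lowers the dynamical critical exponent to $7/4$, whereas that of the Glauber dynamics is at least $2$. At the critical point itself, we show that the fastest chain beats the Glauber dynamics by a power of $n$.
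\end{abstract}

\section{Introduction}

A Markov chain Monte Carlo algorithm is specified by the moves it may make and by the probabilities with which it makes them. For spin systems, the usual moves change one spin at a time, and the usual probabilities are those of the Glauber dynamics. The second choice is made for convenience, and one would like to know how much is lost by it.

Boyd, Diaconis and Xiao~\cite{BDX04} showed that, once the moves and the stationary distribution are given, the reversible chain with the smallest relaxation time solves a semidefinite program (SDP). Sun et al.~\cite{SBXD06} treated a continuous-time version, in which only the average jump rate is constrained. Exact solutions are rare, and mostly concern paths, trees and graphs with many symmetries~\cite{F90,BDSX06,BDPX09,FK13}. Roch~\cite{R05} recast the dual program as a problem of Euclidean embedding. His characterization later led to Cheeger-type inequalities~\cite{OZ21,KLT22,JPV22}, which hold on every graph but leave a quadratic gap between the lower and upper bounds.

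Roch also took up the Ising model on $n$ sites, where the SDP is far too large to be solved numerically. He observed that, for bounded interactions, no single-site chain beats the Glauber dynamics by more than a factor $O(n)$. He then showed that, on a tree at low temperature, updating different sites at different rates improves the canonical paths bound by such a factor. The method gave no gain on the square grid. On a torus, symmetry rules out any gain from rates of this kind.

This leaves open the full problem, in which the transition probabilities may depend on the whole configuration. Above the critical temperature, the Glauber dynamics is known to have relaxation time of order $n$ (see~\cite{BD24}), so it is optimal up to a factor depending on the temperature. But the dependence on the temperature is the heart of the matter. As the correlation length $\xi$ diverges, the relaxation time is expected to grow like $n\xi^z$, a phenomenon called critical slowing down. Masaoka et al.~\cite{MSW25} proved that $z\geq 2$ for the Glauber dynamics, and simulations in two dimensions give $z\approx 2.17$. How much of this slowing down is forced by single-site moves, and how much comes from the choice of transition probabilities?

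\subsection{Our results}

Let $M$ be the sum of the spins. A single-site chain changes $M$ by at most $2$ per step, so its relaxation time is at least $\var(M)/2$. This is the simplest case of Roch's bound, and physicists have long used it to bound $z$ from below~\cite{H73}. We show that, for ferromagnets, it is the right answer.

In continuous time, the bound is attained \emph{exactly}, for every ferromagnetic Ising model (Theorem~\ref{thm:exact}). The same holds for every measure on a distributive lattice that satisfies the FKG lattice condition. The optimal rates are explicit. Run two coupled copies of the Glauber dynamics from configurations that differ at one spin, and measure the expected space-time volume on which they disagree. Then multiply the Glauber rate of that spin flip by this volume.

Our main result concerns the original, discrete-time problem. On any graph of bounded degree with bounded susceptibility, the optimal relaxation time is
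\[
\tau_2^\star=\bigl(1+O(n^{-c})\bigr)\,\frac{\var(M)}{2}
\]
for some $c>0$ (Theorem~\ref{thm:main}). On the torus $\intgr_L^d$ at any inverse temperature $\beta<\beta_c$, this gives $\tau_2^\star/n\to\chi(\beta)/2$, where $\chi$ is the susceptibility (Theorem~\ref{thm:lattice}). In two dimensions $\chi\asymp\xi^{7/4}$. So the fastest chain has dynamical exponent exactly $7/4$, and the Glauber dynamics is slower by a factor of order at least $\xi^{1/4}$. At the two-dimensional critical point we do not determine the order of $\tau_2^\star$, but we prove that it is smaller than the relaxation time of the Glauber dynamics by a power of $n$ (Theorem~\ref{thm:critical}).

The proofs have two ingredients. The first is a Laplacian on the \emph{edges} of the transition graph that is self-adjoint and generates a positivity-preserving semigroup. This is a discrete version of the representation of Helffer and Sj\"ostrand~\cite{HS94}. Related intertwining relations have been used for birth-and-death chains and diffusions~\cite{CJ13,ABJ18}, and the idea of tuning the weights of two-cells in a discrete Hodge Laplacian appears in~\cite{JM21}. Our optimal rates are a discrete Stein kernel. Such kernels are known to give weighted Poincar\'e inequalities on the line~\cite{S19} and optimal diffusion coefficients in $\real^d$~\cite{CTZ24}. The second ingredient is a way of replacing the constraint on the average jump rate by a constraint at every configuration, at almost no cost.

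\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:lower} recalls the lower bound. The matching upper bounds are proved in Section~\ref{sec:cont} for continuous time and in Section~\ref{sec:disc} for discrete time. Section~\ref{sec:lattice} compares the fastest chain with the Glauber dynamics on the torus.

\section{Preliminaries}\label{sec:prelim}

\subsection{Setting}

Let $\gcal=(\vcal,\ecal)$ be a finite connected graph with at least one edge and no loops, and let $\pi$ be a positive probability distribution on $\vcal$. For functions on $\vcal$, the symbols $\E$, $\var$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $\pi$. We orient each edge $e$ from $e^-$ to $e^+$ and write $\nabla f(e)=f(e^+)-f(e^-)$.

A $\pi$-reversible Markov process on $\gcal$ is given by \emph{conductances} $Q:\ecal\to[0,\infty)$. It jumps from $x$ to a neighbour $y$ at rate $Q(xy)/\pi(x)$. Its total jump rate and its Dirichlet form are
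\[
R_Q(x)=\frac{1}{\pi(x)}\sum_{e\ni x}Q(e),\qquad
\dcal_Q(f)=\sum_{e\in\ecal}Q(e)\,\nabla f(e)^2 .
\]
Its \emph{relaxation time} $\tau_2(Q)$ is the smallest $\tau$ such that $\var(f)\leq\tau\,\dcal_Q(f)$ for all $f$. When $R_Q\leq1$, the jump rates are the off-diagonal entries of a reversible transition matrix $P$, and $\tau_2(Q)$ equals $\tau_2(P)=1/(1-\lambda_2(P))$. The discrete-time and continuous-time fastest mixing problems are
\[
\tau_2^\star=\min\{\tau_2(Q):\ \max R_Q\leq1\},\qquad
\tau_2^\circ=\min\{\tau_2(Q):\ \E R_Q\leq1\}.
\]
Thus $\tau_2^\circ$ is the least expected number of jumps that a stationary reversible process makes in one relaxation time.

As in~\cite{R05}, we disregard the smallest eigenvalue of $P$. Holding with probability $1/\tau_2^\star$ makes it irrelevant, at the cost of a factor $1+O(1/\tau_2^\star)$. So our asymptotic results also hold with the definition of~\cite{BDX04}.

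\subsection{Glauber dynamics and the Ising model}

Our reference process is the continuous-time \emph{Glauber dynamics}, with conductances
\[
Q_0(xy)=\frac{\pi(x)\pi(y)}{\pi(x)+\pi(y)} .
\]
We write $-\lcal$ for its generator, $\dcal_0$ for its Dirichlet form and $\tau_0$ for its relaxation time.

Let $G=(V,E)$ be a graph with $n$ sites. A ferromagnetic \emph{Ising model} on $G$ is a distribution on $\vcal=\{-1,+1\}^V$ of the form
\[
\pi(\sigma)=\frac1Z\exp\Bigl(\sum_{uv\in E}J_{uv}\sigma_u\sigma_v+\sum_{v\in V}h_v\sigma_v\Bigr),\qquad J_{uv}\geq0,\quad h_v\in\real .
\]
Fixed boundary conditions can be absorbed in the fields $h_v$. The transition graph $\gcal$ is the hypercube. We write $M=\sum_v\sigma_v$ for the magnetization and $N=(M+n)/2$ for the number of plus spins.

Here $Q_0$ resamples each spin at rate one from its conditional distribution. Let $P_\rho$ be the discrete-time chain that resamples a site drawn from a fixed distribution $\rho$ on $V$. For the uniform distribution $U$, we have $\tau_2(P_U)=n\tau_0$. Note also that $\tau_0\geq1$, since $\dcal_0(\sigma_v)\leq\var(\sigma_v)$.

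\section{Lower bound}\label{sec:lower}

The only lower bound we need is well known; see~\cite{R05,MT06}.

\begin{proposition}\label{prop:lower}
If $N:\vcal\to\real$ satisfies $|\nabla N|\leq1$, then $\tau_2^\star\geq\tau_2^\circ\geq2\var(N)$. For the Ising model, the right-hand side is $\var(M)/2$.
\end{proposition}
\noindent{\bf Proof:} For any $Q$, we have $\dcal_Q(N)\leq\sum_eQ(e)=\frac12\E R_Q$.
$\blacksquare$

\medskip

In the language of~\cite[Proposition~1]{R05}, this is the embedding $\sqrt2\,(N-\E N)$ with constant vertex weights. In general, an optimal embedding may need several dimensions and non-constant weights. The next two sections show that ferromagnets need neither.

\section{Upper bound in continuous time}\label{sec:cont}

\begin{definition}
Let $\vcal$ be a family of subsets of a finite set that is closed under union and intersection. Join two sets when they differ by one element, orient the edge towards the larger set, and assume that the resulting graph $\gcal$ is connected. We call $(\gcal,\pi)$ an \emph{FKG system} if
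\begin{equation}\label{eq:fkg}
\pi(y\cap y')\,\pi(y\cup y')\geq\pi(y)\,\pi(y'),\qquad\forall y,y'\in\vcal .
\end{equation}
We write $N(x)=|x|$, so that $\nabla N=1$ on every edge.
\end{definition}

By Birkhoff's theorem, the cover graph of any finite distributive lattice has this form. A ferromagnetic Ising model becomes an FKG system when each configuration is identified with its set of plus spins.

\begin{theorem}\label{thm:exact}
For every FKG system,
\[
\tau_2^\circ=2\var(N).
\]
If $\varphi$ solves $\lcal\varphi=N-\E N$, then $\nabla\varphi\geq0$ and the optimum is attained by the conductances $Q_0\nabla\varphi/(2\var(N))$.
\end{theorem}

\subsection{A Laplacian on edges}

We give functions on $\ecal$ the inner product $(\omega,\omega')=\sum_eQ_0(e)\omega(e)\omega'(e)$. The adjoint of $\nabla$ is then
\[
\nabla^*\omega(x)=\frac1{\pi(x)}\Bigl(\sum_{e:\,e^+=x}Q_0(e)\omega(e)-\sum_{e:\,e^-=x}Q_0(e)\omega(e)\Bigr),
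\]
and $\lcal=\nabla^*\nabla$.

A \emph{square} $\square$ consists of four sets in $\vcal$ of the form $x$, $y=x\cup\{i\}$, $y'=x\cup\{j\}$ and $z=x\cup\{i,j\}$, where $i\neq j$ are not in $x$. Two distinct edges lie in at most one common square. Two distinct edges with the same lower endpoint, or the same upper endpoint, lie in exactly one, because $\vcal$ is closed under union and intersection. For a corner $s$ of $\square$, with incident sides $e$ and $e'$, put
\[
A_s=\frac{Q_0(e)Q_0(e')}{\pi(s)} .
\]
Put also
\[
\kappa_\square=\max\{A_x,A_z\},\qquad
\curl_\square\omega=\omega(xy)+\omega(yz)-\omega(xy')-\omega(y'z).
\]
We define a self-adjoint operator $\hcal$ on functions on $\ecal$ by
\begin{equation}\label{eq:hodge}
(\omega,\hcal\omega')=\langle\nabla^*\omega,\nabla^*\omega'\rangle+\sum_\square\kappa_\square\,\curl_\square\omega\,\curl_\square\omega' .
\end{equation}
The second term vanishes on gradients. Its purpose is to cancel the positive off-diagonal entries of the first.

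\begin{proposition}\label{prop:hodge}
For every FKG system and every $t\geq0$:
\begin{enumerate}
\item[(i)] $e^{-t\hcal}\nabla=\nabla e^{-t\lcal}$;
\item[(ii)] all entries of the matrix $e^{-t\hcal}$ are nonnegative;
\item[(iii)] all eigenvalues of $\hcal$ are at least $1/\tau_0$.
\end{enumerate}
\end{proposition}
\noindent{\bf Proof:} Since $\curl_\square\nabla f=0$, we have $\hcal\nabla=\nabla\nabla^*\nabla=\nabla\lcal$. This gives (i).

For (ii), it is enough to show that $H(e,e')=(\ind_e,\hcal\ind_{e'})$ is nonpositive when $e\neq e'$. Suppose first that $e,e'$ lie in no common square. If they are disjoint, then $H(e,e')=0$. Otherwise the upper endpoint $s$ of one is the lower endpoint of the other, and $H(e,e')=-Q_0(e)Q_0(e')/\pi(s)$. If $e,e'$ lie in a square $\square$, then (\ref{eq:hodge}) gives
\begin{equation}\label{eq:entries}
H(e,e')=
\begin{cases}
A_s-\kappa_\square&\text{if they meet at }s\in\{x,z\},\\
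\kappa_\square-A_s&\text{if they meet at }s\in\{y,y'\},\\
-\kappa_\square&\text{if they are opposite sides.}
\end{cases}
\end{equation}
Only the middle case needs an argument. From the formula for $Q_0$,
\begin{equation}\label{eq:ratios}
\frac{A_x}{A_y}=\frac{1+\pi(y)/\pi(z)}{1+\pi(x)/\pi(y')},\qquad
\frac{A_z}{A_y}=\frac{1+\pi(y)/\pi(x)}{1+\pi(z)/\pi(y')} .
\end{equation}
Both ratios are at most $1$ by (\ref{eq:fkg}). Hence $\kappa_\square\leq A_y$, and by symmetry $\kappa_\square\leq A_{y'}$.

Finally, (i), (ii) and $\nabla N=1$ show that, for any $\omega$ with $|\omega|\leq1$,
\[
(\omega,e^{-t\hcal}\omega)\leq(1,e^{-t\hcal}1)=\langle N,\lcal e^{-t\lcal}N\rangle=O(e^{-t/\tau_0})
\]
as $t\to\infty$. Taking for $\omega$ an eigenvector gives (iii).
$\blacksquare$

\subsection{The optimal rates}

For $T>0$, define
\begin{equation}\label{eq:QT}
a_T=\int_0^T\nabla e^{-t\lcal}N\,dt,\qquad Q_T=a_TQ_0,\qquad W_T=\langle N,(I-e^{-T\lcal})N\rangle .
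\end{equation}
Note that $W_T\leq\var(N)$.

\begin{proposition}\label{prop:poincare}
For every FKG system and every $T>0$, we have $a_T\geq0$, $\E R_{Q_T}=2W_T$, and
\[
(1-e^{-T/\tau_0})\var(f)\leq\dcal_{Q_T}(f),\qquad\forall f .
\]
\end{proposition}
\noindent{\bf Proof:} Let $B(e,e')=\int_0^T(\ind_e,e^{-t\hcal}\ind_{e'})\,dt$. This kernel is symmetric, and it is nonnegative by Proposition~\ref{prop:hodge}(ii). By part (i) and $\nabla N=1$, its row sums are $\sum_{e'}B(e,e')=Q_0(e)a_T(e)$. In particular $a_T\geq0$. Using (i) again,
\begin{align*}
\langle f,(I-e^{-T\lcal})f\rangle
&=\int_0^T(\nabla f,e^{-t\hcal}\nabla f)\,dt
=\sum_{e,e'}B(e,e')\,\nabla f(e)\nabla f(e')\\
&\leq\sum_{e,e'}B(e,e')\,\frac{\nabla f(e)^2+\nabla f(e')^2}{2}
=\dcal_{Q_T}(f).
\end{align*}
The left-hand side is at least $(1-e^{-T/\tau_0})\var(f)$. For $f=N$ the displayed inequality is an equality, so that $W_T=\sum_eQ_T(e)=\frac12\E R_{Q_T}$.
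$\blacksquare$

\medskip

\noindent{\bf Proof (of Theorem~\ref{thm:exact}):} As $T\to\infty$, we have $a_T\to\nabla\varphi$ and $W_T\to\var(N)$. By Proposition~\ref{prop:poincare}, the conductances $Q_0\nabla\varphi$ have relaxation time at most $1$ and average jump rate $2\var(N)$. Dividing them by $2\var(N)$ matches Proposition~\ref{prop:lower}.
$\blacksquare$

\subsection{Examples}

\subsubsection{Paths and tilings}

On the path with $k$ nodes and uniform $\pi$, we get $\tau_2^\circ=(k^2-1)/6$, which is the known value~\cite{F90,SBXD06}. The lozenge tilings of a regular hexagon of side $k$, with the usual local moves, form the lattice of plane partitions in a $k\times k\times k$ box. Here $N$ is the volume. By MacMahon's formula, its variance under the uniform distribution is $k^4/4$. Hence $\tau_2^\circ=k^4/2$.

\subsubsection{Ising and random-cluster models}

For the ferromagnetic Ising model, $\tau_2^\circ=\var(M)/2$ with no restriction on the graph, the temperature or the fields. On a cycle with constant coupling and no field, $M$ is an eigenfunction of $\lcal$. Then $\nabla\varphi$ is constant, and a multiple of the Glauber dynamics is optimal. The random-cluster model with $q\geq1$ also satisfies (\ref{eq:fkg}). For single-edge moves, its $\tau_2^\circ$ is therefore twice the variance of the number of open edges.

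\section{Upper bound in discrete time}\label{sec:disc}

The process of Theorem~\ref{thm:exact} may jump extremely fast in rare configurations, which a discrete-time chain cannot do. The difference can be large. On the two-dimensional torus at low temperature, $\tau_2^\circ\leq n^2/2$, while the vertex expansion bound of~\cite{R05} makes $\tau_2^\star$ exponential in $\sqrt n$. So some assumption is needed.

From now on $\pi$ is a ferromagnetic Ising model. We call it \emph{$(\Delta,b)$-bounded} if $G$ has maximum degree at most $\Delta$ and $|h_v|+\sum_uJ_{uv}\leq b$ for all $v$. Let $\mathrm{Vol}(r)$ be the largest number of sites in a ball of radius $r$ in $G$.

\begin{theorem}\label{thm:main}
Fix $\Delta$, $b$, $A$ and $d$. Consider a $(\Delta,b)$-bounded ferromagnetic Ising model on $n$ sites that satisfies one of the following conditions.
\begin{enumerate}
\item[(a)] The log-Sobolev inequality $\ent(f^2)\leq A\,\dcal_0(f)$ holds for all $f$.
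\item[(b)] We have $\mathrm{Vol}(r)\leq(2r+1)^d$ for all $r$, and the continuous-time Glauber dynamics has total variation mixing time at most $n^{1/(8d+14)}$.
\end{enumerate}
Then, as $n\to\infty$,
\[
\tau_2^\star=\bigl(1+O(n^{-c})\bigr)\,\frac{\var(M)}2,
\]
where $c>0$ and the implied constant depend only on the fixed parameters.
\end{theorem}

Bauerschmidt and Dagallier~\cite[Theorem~1.1]{BD24} proved that (a) holds, for any fields, with $A$ depending only on $b$ and on an upper bound for the susceptibility $\max_u\sum_v\E[\sigma_u\sigma_v]$ of the model with the fields removed. So the theorem applies whenever this susceptibility is bounded. Condition (b) allows the Glauber dynamics to be polynomially slow.

The plan is to use $Q_T$ wherever its total rate is not much above average, and to switch it off elsewhere. We then add a small multiple of $Q_0$, which turns out to be enough to leave the exceptional region quickly.

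\subsection{Locality}

We use the standard coupling of the Glauber dynamics $X_t^\sigma$ from all initial configurations $\sigma$. Each site has a Poisson clock of rate one, and each ring carries an independent uniform mark in $[0,1]$. At a ring, the spin becomes $+1$ if and only if the mark is below the conditional probability of $+1$ given the neighbouring spins. Since $J\geq0$, the map $\sigma\mapsto X_t^\sigma$ is increasing. For an edge $e$ of $\gcal$, the number $a_T(e)$ is thus the expected space-time volume, up to time $T$, on which the copies started from $e^-$ and $e^+$ disagree.

Write $\lip(F)=\max_e|\nabla F(e)|$, and let $X_t^\pm$ start from the two constant configurations. Put
\[
\delta(t)=\frac{\E[N(X_t^+)-N(X_t^-)]}{n},\qquad
g(t)=\sum_{r\geq0}\mathrm{Vol}(r)^2\min\Bigl\{1,\frac{(\Delta t)^r}{r!}\Bigr\}.
\]
The function $g$ is nondecreasing and at least $1$. The Glauber rate $q_v(\sigma)$ for flipping $v$ lies in $[q_0,1]$, where $q_0=1/(1+e^{2b})$.

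\begin{proposition}\label{prop:local}
For every function $F$ and every $t\geq0$,
\begin{equation}\label{eq:lip}
\lip(e^{-t\lcal}F)\leq g(t)\lip(F),\qquad
|e^{-t\lcal}F-\E F|\leq n\,\delta(t)\lip(F).
\end{equation}
Moreover, for every $T\geq1$,
\begin{equation}\label{eq:R}
R_{Q_T}\geq q_0n/2,\qquad\lip(R_{Q_T})\leq(\Delta+2)\,T\,g(T).
\end{equation}
\end{proposition}
\noindent{\bf Proof:} For a site $w$, let $\ell(w)$ be the largest $r$ for which there are a walk $w=v_0,\ldots,v_r$ in $G$ and times $t\geq t_0>\cdots>t_{r-1}\geq0$ such that the clock of $v_i$ rings at $t_i$. Given the clocks and marks, $X_t^\sigma(w)$ depends only on the initial spins within distance $\ell(w)$ of $w$. A union bound gives
\[
\prob(\ell(w)\geq r)\leq p_r:=\min\{1,(\Delta t)^r/r!\}.
\]
Let $\sigma,\sigma'$ differ only at $u$. The expected Hamming distance between $X_t^\sigma$ and $X_t^{\sigma'}$ is at most $\sum_wp_{\dist(u,w)}\leq g(t)$. This is the first bound in (\ref{eq:lip}). The second holds because all copies, including a stationary one, lie between $X_t^-$ and $X_t^+$.

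Let $\partial_vF(\sigma)$ be the value of $\nabla F$ on the edge that flips $v$ in $\sigma$. Then
\begin{equation}\label{eq:Rformula}
R_{Q_T}(\sigma)=\sum_vq_v(\sigma)\int_0^T\partial_ve^{-t\lcal}N(\sigma)\,dt .
\end{equation}
A disagreement at $v$ survives until the clock of $v$ rings, so the integrand is at least $e^{-t}$. This gives the first bound in (\ref{eq:R}).

For the second, let $Y_w(\sigma)$ be the indicator of $X_t^\sigma(w)=+1$. By monotonicity, $\partial_vY_w\in\{0,1\}$. With $\sigma,\sigma'$ as above, $\partial_vY_w(\sigma)=\partial_vY_w(\sigma')$ unless both $u$ and $v$ are within distance $\ell(w)$ of $w$. Therefore
\[
\sum_v\bigl|\partial_ve^{-t\lcal}N(\sigma)-\partial_ve^{-t\lcal}N(\sigma')\bigr|
\leq\sum_{v,w}p_{\max\{\dist(u,w),\dist(v,w)\}}\leq g(t).
\]
So flipping $u$ changes the integrals in (\ref{eq:Rformula}) by at most $Tg(T)$ in total. It also changes at most $\Delta+1$ of the rates $q_v$, and each of these multiplies an integral that is at most $Tg(T)$ by (\ref{eq:lip}).
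$\blacksquare$

\subsection{Capping the total rate}

\begin{proposition}\label{prop:cap}
There is a constant $C_0=C_0(b)$ with the following property. Let $T,S\geq1$ and $0<\varepsilon\leq1/10$, and put $K=(\Delta+2)Tg(T)$ and $K'=KSg(S)$. If
\begin{equation}\label{eq:conditions}
K\delta(S)\leq q_0\varepsilon/2\qquad\text{and}\qquad n\geq C_0\,\varepsilon^{-5}K'^2\log(2+\tau_0),
\end{equation}
then
\[
\tau_2^\star\leq(1+14\varepsilon)\,\frac{2W_T}{1-e^{-T/\tau_0}} .
\]
\end{proposition}
\noindent{\bf Proof:} Write $R=R_{Q_T}$, $m=\E R=2W_T$ and $\gamma=1-e^{-T/\tau_0}$. By (\ref{eq:R}), we have $m\geq q_0n/2$ and $\lip(R)\leq K$. Let $Q'$ equal $Q_T$ on the edges whose two endpoints satisfy $R\leq(1+5\varepsilon)m$, and $0$ on the other edges. Set
\begin{equation}\label{eq:chain}
Q=Q'+\frac{\varepsilon m}{n}\,Q_0 .
\end{equation}
Since $R_{Q_0}\leq n$, we have $R_Q\leq(1+6\varepsilon)m$ everywhere. So $Q/((1+6\varepsilon)m)$ defines a discrete-time chain. As $(1+6\varepsilon)(1+2\varepsilon)^2\leq1+14\varepsilon$, it is enough to show that $\tau_2(Q)\leq(1+2\varepsilon)^2/\gamma$.

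The small parameter in the proof is $\eta=3K'/(q_0\varepsilon\sqrt n)$. It satisfies
\begin{equation}\label{eq:eta}
\frac{K'\sqrt{2n}}{\varepsilon m}\leq\eta,\qquad
\frac{K\sqrt{2m}}{\varepsilon m}\leq\eta,\qquad
\eta^2\leq\frac{9\,\varepsilon^3}{q_0^2\,C_0\log(2+\tau_0)} .
\end{equation}
For $C_0$ large we have $\eta\leq1/2$, and in particular $K\leq\varepsilon m$.

We will use the following product rule. Let $\psi:\vcal\to[0,1]$ be constant outside a set $\Omega$, and let $\tilde Q$ be any conductances. Then
\begin{equation}\label{eq:product}
\dcal_{\tilde Q}(\psi f)^{1/2}\leq\dcal_{\tilde Q}(f)^{1/2}+(\max R_{\tilde Q})^{1/2}\lip(\psi)\,\|f\ind_\Omega\| .
\end{equation}
Indeed, on an edge with endpoints $x,y$ in either order, $\nabla(\psi f)=\psi(x)\nabla f+f(y)\nabla\psi$. If $\nabla\psi\neq0$, we can choose $y\in\Omega$. The triangle inequality then gives (\ref{eq:product}).

\medskip

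\noindent\emph{Step 1: the region where $R$ is large is easy to leave.}
We claim that every $F$ vanishing outside $\Omega_0=\{R>(1+2\varepsilon)m\}$ satisfies
\begin{equation}\label{eq:hardy}
\|F\|\leq\eta\,\dcal_0(F)^{1/2}.
\end{equation}
Let $\Phi=\int_0^Se^{-t\lcal}R\,dt$, so that $\lcal\Phi=R-e^{-S\lcal}R$. By (\ref{eq:lip}), we have $\lip(\Phi)\leq K'$. By (\ref{eq:lip}) and the first condition in (\ref{eq:conditions}), we have $e^{-S\lcal}R\leq(1+\varepsilon)m$ everywhere. Hence $\lcal\Phi\geq\varepsilon m$ on $\Omega_0$, and
\begin{align*}
\varepsilon m\|F\|^2\leq\langle\lcal\Phi,F^2\rangle
&=\sum_eQ_0(e)\,\nabla\Phi(e)\,\nabla F(e)\,\bigl(F(e^+)+F(e^-)\bigr)\\
&\leq K'\,\dcal_0(F)^{1/2}\sqrt{2n}\,\|F\| .
\end{align*}
The last step uses Cauchy--Schwarz and $R_{Q_0}\leq n$. Now (\ref{eq:hardy}) follows from (\ref{eq:eta}).

\medskip

\noindent\emph{Step 2: arbitrary functions have little mass there.}
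Fix $f$ with $\E f=0$. Let $k=\lfloor1/(2\eta^2)\rfloor$, and for $0\leq j\leq k$ put
\[
\Omega_j=\{R>(1+2\varepsilon+j\varepsilon/k)m\},\qquad x_j=\|f\ind_{\Omega_j}\| .
\]
For $j<k$, let $\psi_j$ be $0$ outside $\Omega_j$, $1$ on $\Omega_{j+1}$, and the linear interpolation in $R$ in between. Then $\sqrt n\lip(\psi_j)\leq kK\sqrt n/(\varepsilon m)\leq k\eta\leq1/(2\eta)$. By (\ref{eq:hardy}) and (\ref{eq:product}),
\[
x_{j+1}\leq\|\psi_jf\|\leq\eta\,\dcal_0(f)^{1/2}+x_j/2 .
\]
Since $x_0^2\leq\|f\|^2\leq\tau_0\dcal_0(f)$, iterating gives $x_k\leq(2\eta+2^{-k}\sqrt{\tau_0})\,\dcal_0(f)^{1/2}$. For $C_0$ large, the last bound in (\ref{eq:eta}) implies that $2^{-k}\sqrt{\tau_0}\leq\eta$. Also, (\ref{eq:chain}) gives $\dcal_0\leq2\dcal_Q/(q_0\varepsilon)$. Hence, again for $C_0$ large,
\begin{equation}\label{eq:xk}
x_k^2\leq9\eta^2\dcal_0(f)\leq\frac{18\eta^2}{q_0\varepsilon}\,\dcal_Q(f)\leq\varepsilon^2\dcal_Q(f).
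\end{equation}

\medskip

\noindent\emph{Step 3: conclusion.}
Let $\psi$ be $1$ outside $\Omega_k=\{R>(1+3\varepsilon)m\}$, $0$ where $R\geq(1+4\varepsilon)m$, and the linear interpolation in $R$ in between. Then $\lip(\psi)\leq K/(\varepsilon m)$. If $\psi\neq0$ at one endpoint of an edge, then $R\leq(1+4\varepsilon)m+K\leq(1+5\varepsilon)m$ at both endpoints. Hence $\dcal_{Q_T}(\psi f)=\dcal_{Q'}(\psi f)$. Since $R_{Q'}\leq2m$, Proposition~\ref{prop:poincare}, (\ref{eq:product}) and (\ref{eq:eta}) give
\[
\bigl(\gamma\var(\psi f)\bigr)^{1/2}\leq\dcal_{Q'}(\psi f)^{1/2}\leq\dcal_Q(f)^{1/2}+x_k .
\]
Finally, $\|(1-\psi)f\|\leq x_k$. So by (\ref{eq:xk}),
\[
\var(f)^{1/2}\leq\var(\psi f)^{1/2}+x_k\leq\gamma^{-1/2}(1+2\varepsilon)\,\dcal_Q(f)^{1/2},
\]
as required.
$\blacksquare$

\subsection{Choosing the parameters}

\noindent{\bf Proof (of Theorem~\ref{thm:main}):} The lower bound is Proposition~\ref{prop:lower}. For the upper bound, recall that $2W_T\leq\var(M)/2$. By Proposition~\ref{prop:cap}, it is enough to satisfy (\ref{eq:conditions}) with $\varepsilon=n^{-c}$ and $e^{-T/\tau_0}\leq\varepsilon$.

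Assume (a). Then $1\leq\tau_0\leq A/2$, and relative entropy with respect to $\pi$ decays at rate $4/A$ along the dynamics. Every configuration has probability at least $q_0^n$, so the laws of $X_t^\pm$ have relative entropy at most $ne^{-4t/A}\log(1/q_0)$. Applying (a) to $e^{\lambda N/2}$ gives $\ent(e^{\lambda N})\leq\frac14An\lambda^2\,\E e^{\lambda N}$. By Herbst's argument, $\log\E e^{\lambda(N-\E N)}\leq An\lambda^2/4$ for all real $\lambda$. Consequently, under any law of relative entropy $D$, the mean of $N$ is within $\sqrt{AnD}$ of $\E N$. Thus
\[
\delta(t)\leq2\sqrt{A\log(1/q_0)}\;e^{-2t/A}.
\]
Since $\mathrm{Vol}(r)\leq(\Delta+1)^r$, we also have $g(t)\leq e^{(\Delta+1)^3t}$.

Take $T=A\log(1/\varepsilon)$. Then $e^{-T/\tau_0}\leq\varepsilon$ and $K\leq\varepsilon^{-C_1}$. Next take $S=C_2\log(1/\varepsilon)$, with $C_2$ so large that the first condition in (\ref{eq:conditions}) holds. Then $K'\leq\varepsilon^{-C_3}$. The constants $C_i$ depend only on $\Delta,b,A$. The second condition holds for large $n$ when $\varepsilon=n^{-1/(2C_3+6)}$.

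Now assume (b), and put $c=1/(8d+14)$. The total variation distance between the laws at time $t$ from any two initial states is at most $2^{-\lfloor t/n^c\rfloor}$; see~\cite{LP17}. Hence $\delta(t)\leq2^{-\lfloor t/n^c\rfloor}$ and $\tau_0\leq n^c/\log2$. For $r\geq2e\Delta t$ we have $(\Delta t)^r/r!\leq2^{-r}$, and so
\begin{equation}\label{eq:gpoly}
g(t)=O(t^{2d+1}),\qquad t\geq1 .
\end{equation}
Take $T=S=n^c\log^2n$ and $\varepsilon=n^{-c}$. Then $e^{-T/\tau_0}$ and $K\delta(S)$ decay faster than any power of $n$. Moreover $K'=O(T^{4d+4})$. So the right-hand side of the second condition in (\ref{eq:conditions}) is at most $n^{(8d+13)c+o(1)}=o(n)$.
$\blacksquare$

\begin{remark}\label{rem:clt}
If $\var(M)\to\infty$, the relation $\tau_2^\star\sim\var(M)/2$ can hold only when the standardized magnetization $Y$ is asymptotically normal. This is a variant of an observation in~\cite{BU84}. Indeed, let $u$ have bounded first and second derivatives, and test the optimal chain on $Y+\lambda u(Y)$. We get $\var(Y+\lambda u(Y))\leq\E[(1+\lambda u'(Y))^2]+o(1)$. Taking $\lambda$ small, of either sign, gives $\E[Yu(Y)-u'(Y)]\to0$, which is Stein's criterion.
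\end{remark}

\section{Critical slowing down}\label{sec:lattice}

We now take $G=\intgr_L^d$, $n=L^d$, $J\equiv\beta>0$ and $h\equiv0$. The spectral gap of $P_\rho$ is a concave, translation-invariant function of $\rho$. It is therefore maximized by the uniform distribution, that is,
\begin{equation}\label{eq:uniform}
\min_\rho\tau_2(P_\rho)=\tau_2(P_U)=n\tau_0 .
\end{equation}

Let $\mu_r$ be the mean spin at the centre of the box $\{-r,\ldots,r\}^d$ with plus boundary condition. Conditioning on the spins outside two such boxes shows that, on the torus,
\begin{equation}\label{eq:twopoint}
0\leq\E[\sigma_u\sigma_v]\leq\mu_r^2\qquad\text{if }\|u-v\|_\infty>2r+1 .
\end{equation}

\subsection{A diffusive bound}

The edge Laplacian also shows that the Glauber dynamics spreads influence at most diffusively. The proof uses the method of exponential weights~\cite{D89}.

\begin{proposition}\label{prop:davies}
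For all sites $u,v$, all $t\geq0$ and all $\theta\in[0,1]$,
\[
0\leq\langle\sigma_u,\lcal e^{-t\lcal}\sigma_v\rangle\leq\exp\bigl(-\theta\dist(u,v)+(4d\theta^2-1/\tau_0)\,t\bigr).
\]
\end{proposition}
\noindent{\bf Proof:} Let $s(e)$ be the site flipped along the edge $e$. The function $\nabla\sigma_v$ equals $2$ where $s(e)=v$ and $0$ elsewhere, and its norm is at most $1$. The quantity to be bounded is $(\nabla\sigma_u,e^{-t\hcal}\nabla\sigma_v)$, which is nonnegative by Proposition~\ref{prop:hodge}.

Suppose that $s(e)\neq s(e')$ and $H(e,e')\neq0$. Then $e$ and $e'$ share an endpoint. Moreover, $s(e)$ and $s(e')$ are neighbours in $G$. Otherwise the ratios in (\ref{eq:ratios}) would equal $1$, and the entry (\ref{eq:entries}) would vanish. So for given $e$ there are at most $4d$ such edges $e'$. For each of them $|H(e,e')|\leq Q_0(e)$, because both terms in (\ref{eq:entries}) lie in $[0,Q_0(e)]$.

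Let $\zeta(e)=\dist(s(e),v)$ and $\hcal_\theta=e^{\theta\zeta}\hcal e^{-\theta\zeta}$. Using the symmetry of $H$, the bound $\cosh\theta-1\leq\theta^2$ and Proposition~\ref{prop:hodge}(iii), we get
\begin{align*}
(\omega,\hcal_\theta\omega)&=\sum_{e,e'}H(e,e')\,\omega(e)\omega(e')\cosh\bigl(\theta(\zeta(e)-\zeta(e'))\bigr)\\
&\geq(\omega,\hcal\omega)-4d\theta^2(\omega,\omega)\geq(1/\tau_0-4d\theta^2)(\omega,\omega).
\end{align*}
Hence $e^{-t\hcal_\theta}$ has operator norm at most $e^{(4d\theta^2-1/\tau_0)t}$. It remains to note that
\[
(\nabla\sigma_u,e^{-t\hcal}\nabla\sigma_v)=e^{-\theta\dist(u,v)}(\nabla\sigma_u,e^{-t\hcal_\theta}\nabla\sigma_v).\qquad\blacksquare
\]

\subsection{Above the critical temperature}

For $\beta<\beta_c$, let $\E_\beta$ denote expectation under the unique Gibbs measure on $\intgr^d$. The susceptibility and the correlation length are given by
\[
\chi(\beta)=\sum_{v\in\intgr^d}\E_\beta[\sigma_0\sigma_v],\qquad
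\frac1{\xi(\beta)}=-\lim_{r\to\infty}\frac1r\log\E_\beta[\sigma_0\sigma_{(r,0,\ldots,0)}].
\]

\begin{theorem}\label{thm:lattice}
For every $d$ and every $0<\beta<\beta_c$,
\[
\lim_{L\to\infty}\frac{\tau_2^\star}{n}=\frac{\chi(\beta)}2,\qquad\text{whereas}\qquad
\liminf_{L\to\infty}\ \min_\rho\frac{\tau_2(P_\rho)}{n}\geq\frac{\xi(\beta)^2}{8d}.
\]
\end{theorem}

A lower bound of order $\xi^2$ for the Glauber dynamics is due to Masaoka et al.~\cite{MSW25}, who used a different method. We include it for comparison.

\medskip

\noindent{\bf Proof:} For $\beta<\beta_c$, the sequence $\mu_r$ decays exponentially~\cite{ABF87,DRT19}. By (\ref{eq:twopoint}), the susceptibility of the torus is bounded uniformly in $L$, so Theorem~\ref{thm:main}(a) applies. The torus correlations converge to those of $\E_\beta$. By (\ref{eq:twopoint}) and dominated convergence, $\var(M)/n\to\chi(\beta)$. This proves the first statement.

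For the second, take $\theta=(8d\tau_0)^{-1/2}$ in Proposition~\ref{prop:davies} and integrate over $t\geq0$. We get
\[
\E[\sigma_u\sigma_v]\leq2\tau_0\exp\bigl(-\dist(u,v)/\sqrt{8d\tau_0}\bigr).
\]
Let $L\to\infty$ along a sequence realizing $\liminf\tau_0$, and then let $\dist(u,v)\to\infty$ along an axis. This gives $\xi^2\leq8d\liminf\tau_0$, and we conclude by (\ref{eq:uniform}).
$\blacksquare$

\medskip

In two dimensions, $\xi\asymp(\beta_c-\beta)^{-1}$ and $\chi\asymp(\beta_c-\beta)^{-7/4}$ as $\beta\uparrow\beta_c$~\cite{WMTB76,DM22}. Therefore
\[
\lim_{L\to\infty}\tau_2^\star/n\asymp\xi^{7/4}.
\]
In this sense, with the volume sent to infinity first, the fastest chain has dynamical exponent $7/4$.

\begin{remark}
This does not conflict with the universality of $z$ among chains with bounded local rates. A chain whose flip probabilities are all at most $a/n$ has $Q\leq aQ_0/(q_0n)$, and hence relaxation time at least $q_0n\tau_0/a$. So, in two dimensions, the fastest chain must give some flips a probability of order at least $\xi^{1/4}/n$.
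\end{remark}

\subsection{Special case: the critical point in two dimensions}

Let $d=2$ and $\beta=\beta_c$. We use two known facts. First, $\mu_r\asymp r^{-1/8}$ and $\var(M)\asymp L^{15/4}$. These follow from the estimates of~\cite{DHN11,CHI15} for boxes, which transfer to the torus by (\ref{eq:twopoint}) and Griffiths' inequality. Second, Lubetzky and Sly~\cite{LS12} proved that the relaxation and mixing times of the Glauber dynamics are at most polynomial in the side length, both on a box with any fixed boundary condition and on the torus.

By Theorem~\ref{thm:exact}, $\tau_2^\circ\asymp L^{15/4}$. In comparison, the Glauber dynamics needs at least of order $L^4/\log^2L$ flips per relaxation time~\cite{MSW25}. In discrete time we have the following.

\begin{theorem}\label{thm:critical}
There is a constant $c>0$ such that, for $d=2$, $\beta=\beta_c$ and all large $L$,
\[
\tau_2^\star\leq L^{-c}\min_\rho\tau_2(P_\rho).
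\]
\end{theorem}
\noindent{\bf Proof:} We apply Proposition~\ref{prop:cap} with $T$ a small power of $L$. Below, $C$ denotes absolute constants.

We first bound $\delta(S)$ for large $S\leq L$. By symmetry, $\delta(S)=\E X_S^+(0)$. By monotonicity, this can only increase if the spins outside the box $\{-r,\ldots,r\}^2$ are frozen at $+1$. The dynamics in that box has mixing time at most $r^{C_1}$, for $r\geq2$ and some $C_1\geq1$. With $r=\lfloor S^{1/(C_1+1)}\rfloor$, we obtain
\[
\delta(S)\leq\mu_r+2^{1-r}\leq CS^{-\alpha},\qquad\alpha=\frac1{8(C_1+1)} .
\]
Take $\varepsilon=1/10$, $T=L^a$ and $S=T^{7/\alpha}$, where $a>0$ is so small that $T^6S^6\leq\sqrt L$. By (\ref{eq:gpoly}), we have $K\leq CT^6$ and $K'\leq C\sqrt L$. Since $\log\tau_0=O(\log L)$, both conditions in (\ref{eq:conditions}) hold for large $L$. Also $\tau_0\geq\var(M)/n\geq T$, so that $1-e^{-T/\tau_0}\geq T/(2\tau_0)$. Hence
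\begin{equation}\label{eq:critical}
\tau_2^\star\leq10\,\tau_0\,W_T/T .
\end{equation}

It remains to bound $W_T$. We have $4W_T=\sum_{u,v}\Gamma(u,v)$, where
\[
\Gamma(u,v)=\langle\sigma_u,(I-e^{-T\lcal})\sigma_v\rangle=\int_0^T\langle\sigma_u,\lcal e^{-t\lcal}\sigma_v\rangle\,dt .
\]
Proposition~\ref{prop:davies} with $\theta=T^{-1/2}$ gives $0\leq\Gamma(u,v)\leq e^8Te^{-\dist(u,v)/\sqrt T}$. Let $\ell=\lceil4\sqrt T\log T\rceil$. The pairs at distance more than $\ell$ then contribute at most $Cn$ to the sum.

For the other pairs, let $\Lambda_w$ be the ball of radius $2\ell$ around $w$. Each pair at distance at most $\ell$ lies in $\Lambda_w$ for at least $\ell^2$ sites $w$. Recall that $\Gamma\geq0$ and that $\langle f,(I-e^{-T\lcal})f\rangle\leq\var(f)$ for all $f$. Therefore
\[
\ell^2\sum_{\dist(u,v)\leq\ell}\Gamma(u,v)\leq\sum_w\sum_{u,v\in\Lambda_w}\Gamma(u,v)
\leq\sum_w\var\Bigl(\sum_{u\in\Lambda_w}\sigma_u\Bigr)\leq Cn\,\ell^{15/4},
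\]
where the last step uses (\ref{eq:twopoint}). Thus $W_T\leq Cn\,T^{7/8}\log^2T$. Substituting in (\ref{eq:critical}) gives $\tau_2^\star\leq Cn\tau_0\,T^{-1/8}\log^2T$. By (\ref{eq:uniform}), the theorem holds with $c=a/9$.
$\blacksquare$

\medskip

Whether $\tau_2^\star=L^{15/4+o(1)}$ at the critical point remains open. Since $\tau_0\leq\tau_2^\star/q_0$, a positive answer would also give $z\leq15/4$ for the Glauber dynamics. In view of Remark~\ref{rem:clt}, we do not expect the sharp constant of Theorem~\ref{thm:main} to persist there, because the critical magnetization is not Gaussian in the scaling limit~\cite{CGN16}.

\begin{remark}
As is usual for fastest mixing, we count steps and not the work needed to perform them. The transition probabilities given by (\ref{eq:chain}) are explicit, but evaluating them is likely to cost more than they save, and we do not claim a faster sampling algorithm. What the results determine is how far any tuning of a reversible single-site chain can go.
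\end{remark}

\end{document}
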